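# An exact criterion for the survival of the entropy exponent under token noise in a hierarchical grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory predicts the data-limited scaling exponent of language models as $\alpha_D=\gamma/(2\beta)$, where $\gamma$ and $\beta$ govern the decay of conditional entropies and of token-token correlations. Independent token noise leaves $\beta$ unchanged. We ask whether it can change $\gamma$, and answer exactly for a fixed-depth grammar with one nonterminal and three rules. The rules arrange agreeing tokens in serial, crossed or nested order, with probabilities $p_0,p_1,p_2$. Assume $1/2<p_1+p_2<1$ and set $\gamma_0=-\log_2(p_1+p_2)$. We prove that $\gamma=\gamma_0$ at *every* noise rate below one if and only if $p_1^2+p_2^2\ge 1/2$. Otherwise, for a large enough vocabulary, $\gamma$ jumps from $\gamma_0$ to $1$ at a critical noise rate. An extension of the grammar realizes every pair $\beta>0$, $0<\gamma<1$. For $\gamma\le1/2$ it gives two sources with the same $\gamma$ and identical correlation matrices, only one of which keeps its exponent under strong noise. These are theorems about the source. Their consequences for $\alpha_D$ are conditional on the scaling theory.

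| Rule probabilities | Noise rate $\varepsilon$ | Entropy exponent $\gamma$ |
|---|---|---|
| $p_1^2+p_2^2\ge1/2$ | $0\le\varepsilon<1$ | $\gamma_0$ |
| $p_1^2+p_2^2<1/2$ | $0\le\varepsilon<\varepsilon_c$ | $\gamma_0$ |
| $p_1^2+p_2^2<1/2$ | $\varepsilon_c\le\varepsilon<1$ | $1$ |

**Table 1. Phase diagram of the grammar for $1/2<p_1+p_2<1$.** The critical rate $\varepsilon_c$ is below one, and is positive for a large enough vocabulary.

## 1 Introduction

Which features of a corpus decide how much a language model gains from more data? Cagnetta, Raventós, Ganguli and Wyart (2026) single out two. The conditional entropy of the next token approaches its limit as $n^{-\gamma}$ in the context length $n$, and correlations between tokens at distance $n$ decay as $n^{-\beta}$. If $P$ training tokens unlock a context of length $P^{1/(2\beta)}$, the excess loss falls as $P^{-\gamma/(2\beta)}$. They measure $(\gamma,\beta)\approx(0.325,0.88)$ on TinyStories and $(0.265,0.94)$ on WikiText, and point to hidden hierarchy as a possible origin of both laws.

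Real corpora are noisy, and the two statistics respond to noise very differently. Resampling each token with a fixed probability below one multiplies all correlations by a positive constant, so $\beta$ cannot change. Conditional entropies have no such simple transformation rule. Whether the predicted exponent is stable under noise is therefore entirely a question about $\gamma$.

The usual tree models cannot settle this question, because they do not reach the measured range. In a regular tree with finitely many symbols, adjacent blocks of $n$ tokens are independent given $O(\log n)$ hidden symbols and position bits. For text cut at a random position, this standard observation forces $\gamma\ge1$. The entropy of the *last* token of a document, studied by Cagnetta and Wyart (2024), is a different quantity.

We keep the regular hierarchy but let a constituent occupy two separate intervals, as in the multiple context-free grammars of Seki et al. (1991). One nonterminal and three rules then produce any $\gamma\in(0,1)$. For this grammar we determine exactly when $\gamma$ survives all noise rates below one, including the boundary case (Table 1). When long-range dependencies are always nested, or always crossed, the condition reads $\gamma_0\le1/2$. The threshold thus coincides with the value that Hilberg (1990) proposed for English.

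### 1.1 Additional related works

**Entropy exponents.** Dębowski (2012) constructs stationary processes whose block mutual information grows with any power between zero and one. Colored bracket sequences give square-root growth (Movassagh and Shor, 2016), and modified stack machines give other powers (Gopalakrishnan, 2023). On the empirical side, Scheibner, Smith and Bialek (2026) fit exponents between $1/2$ and $1$ for most of their corpora at long contexts. Published estimates therefore lie on both sides of $1/2$.

**Noise in hierarchical data.** Fixed-depth trees generate power-law correlations (Lin and Tegmark, 2017) and underlie the Random Hierarchy Model (Cagnetta et al., 2024). In that model, recovery of the root undergoes a transition as noise grows (Sclocchi, Favero and Wyart, 2025). For broadcasting on trees, Janson and Mossel (2004) show that robustness to arbitrary leaf noise is governed by a second-moment threshold. These results concern the root symbol, whereas $\gamma<1$ requires polynomially many bits to cross each cut. In machine translation, Bansal et al. (2022) observe that independent noise has little effect on data-scaling exponents. We know of no earlier exact criterion for the effect of noise on $\gamma$.

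**Disordered pinning.** The closest mathematics is the hierarchical pinning model of Derrida, Hakim and Vannimenus (1992). It iterates $R'=1-q+qR_1R_2$ with independent $R_1,R_2$. Giacomin, Lacoin and Toninelli (2010a,b) proved that weak disorder is relevant exactly when $2q^2\ge1$. Our criterion has the same form, and our boundary case adapts their use of a quadratic form. Their theorems do not apply here, because tokens with no distant partner have nearby partners and so do not form an independent background. Our recursion consequently has dependent inputs and random denominators. Controlling these is the main technical step.

## 2 Notation and setup

A source is a stationary process $(X_i)_{i\in\mathbb Z}$ on the vocabulary $\mathbb Z_V$, with $V\ge2$. Logarithms are natural unless indicated. We write

$$H_n=H(X_{n+1}\mid X_{1:n}),\qquad H_\infty=\lim_n H_n,\qquad I_n=I(X_{-n+1:0};X_{1:n}),$$

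$$C_{\mu\nu}(n)=\mathbb P\{X_0=\mu,X_n=\nu\}-\mathbb P\{X_0=\mu\}\,\mathbb P\{X_n=\nu\}.$$

The symbol $\asymp$ means equality up to positive constant factors for all large $n$. The entropy exponent is

$$\gamma=\sup\{a\ge0:\ H_n-H_\infty=O(n^{-a})\}.$$

This agrees with the usual definition whenever $H_n-H_\infty\asymp n^{-\gamma}$.

*Noise of rate $\varepsilon$* replaces each token, independently with probability $\varepsilon$, by a uniform token. For any source and any $n\ge1$, it multiplies $C(n)$ by $(1-\varepsilon)^2$.

## 3 Theory: entropy exponents of a noisy hierarchical grammar

This section states the results and explains their mechanism. Complete proofs are in the appendices.

**The grammar.** A *constituent* of level $\ell$ is a pair of strings of length $2^\ell$, called its *components*. At level $0$, the components are two copies of one uniform token, and we call these copies *partners*. A constituent of level $\ell+1$ is built from two independent constituents $(s,s')$ and $(t,t')$ of level $\ell$ by an independently chosen rule:

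| Rule | Probability | Result |
|---|---|---|
| serial | $p_0$ | $(s\,s',\ t\,t')$ |
| crossed | $p_1$ | $(s\,t,\ s'\,t')$ |
| nested | $p_2$ | $(s\,t,\ t'\,s')$ |

These are the three ways to pair up four blocks. A document concatenates the two components of a constituent of level $L$. The source is the limit, as $L\to\infty$, of a noisy document seen from a uniformly random position. Only the tokens are observed.

**Two growth rates.** Throughout, we assume and define

$$q=p_1+p_2\in(\tfrac12,1),\qquad \gamma_0=-\log_2q\in(0,1),\qquad b=2(p_1^2+p_2^2).$$

Components of length $n=2^\ell$ are linked by $(2q)^\ell=n^{1-\gamma_0}$ partner pairs on average. Two independent derivations share $b^\ell$ of these links on average. Equivalently, $b^\ell$ is proportional to the sum, over all pairs of positions, of the squared token-token covariances between the components.

**Long-range amplitude.** Let $m_\ell(\varepsilon)$ be the mutual information between the two noisy components at level $\ell$. The information retained per link is

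$$A(\varepsilon)=\lim_{\ell\to\infty}\frac{m_\ell(\varepsilon)}{(2q)^\ell}.$$

**Theorem 1.** *The limit $A$ exists, and is continuous and nonincreasing on $[0,1]$. There are $c,C>0$, depending only on $p=(p_0,p_1,p_2)$ and $V$, such that for all $\varepsilon$ and $n\ge1$,*

$$cA(\varepsilon)\,n^{-\gamma_0}-C\frac{\log^2(2n)}{n}\ \le\ H_n-H_\infty\ \le\ CA(\varepsilon)\,n^{-\gamma_0}+C\frac{\log(2n)}{n}.$$

*If $A(\varepsilon)>0$, then $H_n-H_\infty\asymp n^{-\gamma_0}$. If $A(\varepsilon)=0$ and $\varepsilon<1$, then $\gamma=1$.*

**Survival criterion.** Our main result decides whether the amplitude vanishes before the text becomes pure noise. Let $h(p)$ be the entropy of the rule distribution.

**Theorem 2.**

1. *If $b\ge1$, then $A(\varepsilon)>0$ for every $\varepsilon<1$.*
2. *If $b<1$, there is $\varepsilon_c\in[0,1)$ such that $A>0$ on $[0,\varepsilon_c)$ and $A=0$ on $[\varepsilon_c,1]$. Moreover, $\varepsilon_c>0$ whenever $\log V>h(p)/(2q-1)$.*
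3. *If $b>1$, then $A(\varepsilon)=(1-\varepsilon)^{4\log(2q)/\log b+o(1)}$ as $\varepsilon\to1$.*

At a positive $\varepsilon_c$, the amplitude vanishes continuously while the exponent jumps. With a single long-range order, $b=2^{1-2\gamma_0}$, so the criterion becomes $\gamma_0\le1/2$. The power in part 3 is then $4(1-\gamma_0)/(1-2\gamma_0)$, which diverges at the boundary.

**Mechanism.** Passing up one level multiplies $m_\ell$ by $2q$, up to an error of at most $h(p)$ from the unknown rule. Once $m_\ell$ exceeds a fixed threshold, it therefore grows at the full rate $2q$.

For $b>1$, pairwise correlations carry it over this threshold, however weak the agreement between partners. For $b=1$, they provide only a bounded signal. Four-token correlations then add a fixed amount at each level, which again suffices.

For $b<1$, we must show that under strong noise *no* statistic succeeds. The difficulty is that a block can reveal that it has distant partners by failing to match its neighbors. We give extra weight to such blocks and prove that the resulting weighted $\chi^2$ divergence contracts.

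## 4 Matching the exponents of text corpora

To control $\beta$ separately, we add inherited labels as in Lin and Tegmark (2017). Each component carries a label in $\mathbb Z_V$, uniform at the top level. Each half of a component independently inherits its label with probability $\lambda=2^{-\beta/2}$, and otherwise draws a uniform one. A level-$0$ component with label $s$ and token $a$ now emits the five tokens

$$s,\ s,\ s,\ z,\ a-z,$$

where $z$ is fresh and uniform. This *labelled grammar* has $V^2$ nonterminals. Noise acts on every emitted token.

**Theorem 3.** *For every $\beta>0$ and $\varepsilon<1$, the labelled grammar has $\|C(n)\|_{\rm op}\asymp n^{-\beta}$, and $C(n)$ does not depend on $p$. The conclusions of Theorem 1 about $H_n$ hold with $A(\varepsilon)$ replaced by $A(1-(1-\varepsilon)^2)$.*

**Corollary 4.** *Let $\beta>0$ and $0<\gamma<1$, and let $V$ be large enough in terms of $\gamma$. Some noiseless labelled grammar has exponents $(\gamma,\beta)$. If $\gamma\le1/2$, there are two such grammars with identical matrices $C(n)$, such that one keeps the exponent $\gamma$ for all $\varepsilon<1$ and the other jumps to exponent $1$ at a noise rate in $(0,1)$.*

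*Proof.* Set $q=2^{-\gamma}$ and take $\log V>(\log3)/(2q-1)$. Apply Theorems 1–3 to $(p_1,p_2)=(q,0)$, where $b=2q^2$, and to $(q/2,q/2)$, where $b=q^2<1$. ∎

Both measured pairs fall in this range. Within our family, the criterion $b\ge1$ says that the more frequent long-range order has share

$$\frac{\max(p_1,p_2)}{p_1+p_2}\ \ge\ \frac{1+\sqrt{4^{\gamma_0}-1}}2 .$$

This is about $88\%$ at the TinyStories exponent and $83\%$ at the WikiText exponent. Below that share, and with $V$ as above, the predicted $\alpha_D$ jumps from $\gamma_0/(2\beta)$ to $1/(2\beta)$. For the TinyStories values, this is a jump from $0.185$ to $0.57$. The larger exponent reflects a loss of predictable structure: long contexts have less left to offer.

## 5 Conclusions

A regular hierarchy with two-part constituents can reproduce both measured exponents of text. It also shows that these exponents do not determine their own stability under noise. In our grammar, $\gamma_0$ counts long-range dependencies, while its robustness depends on how predictable their positions are.

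This suggests an experiment: corrupt a corpus at increasing rates and estimate $\gamma$ at each one. Since $\beta$ stays fixed, any change in $\gamma$ would test the formula $\alpha_D=\gamma/(2\beta)$ through one of its inputs alone.

## Limitations

The criterion is proved for this family of grammars, and we do not claim that natural language belongs to it. The exponents are asymptotic, and the contexts needed to see $\gamma_0$ can be very long when $A$ is small. We do not compute $\varepsilon_c$ or the behavior of $A$ near it. We prove no learning curve for a trained network.

## A Decay of the conditional entropy

This appendix proves Theorem 1. The letters $c$ and $C$, without an argument, denote positive constants that may change between lines. We often use

$$|I(X;Y)-I(X;Y\mid Z)|\le H(Z).\tag{1}$$

**Cells.** Let $g_\ell$ be the law of a noisy constituent of level $\ell$. By induction it is symmetric in the two components. Let $f_\ell$ be their common marginal. The rules give

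$$f_{\ell+1}=p_0\,g_\ell+q\,f_\ell\otimes f_\ell .\tag{2}$$

Call an aligned interval of length $2^\ell$ a *cell* of level $\ell$. In the stationary source, independent fair bits decide whether each cell containing position $0$ is the left or right half of the next one. Given this grid, every cell of level $\ell$ has law $f_\ell$.

Two cells are *matched* if they are the components of one constituent. Within a larger cell, condition on the partial matching of its level-$\ell$ cells. Then matched pairs have law $g_\ell$, the remaining cells have law $f_\ell$, and all of these are independent.

**Lemma A.1.** *Put $m_*=h(p)/(2q-1)$. The limit $A$ exists, is continuous and nonincreasing, and*

$$|m_\ell-A\,(2q)^\ell|\le m_*.\tag{3}$$

*Proof.* Given the top rule, the components at level $\ell+1$ have mutual information $0$ if the rule is serial and $2m_\ell$ otherwise. By (1), $|m_{\ell+1}-2qm_\ell|\le h(p)$. Dividing by $(2q)^{\ell+1}$ and summing gives (3), and convergence uniformly in $\varepsilon$. Each $m_\ell$ is continuous, and is nonincreasing by data processing. ∎

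**Lemma A.2.** $\ cAn^{1-\gamma_0}-C\log(2n)\le I_n\le CAn^{1-\gamma_0}+C\log(2n)$.

*Proof.* Let $J$ be the lowest level at which one cell contains $[-n+1,n]$. A union bound gives $\mathbb P\{J>\ell\}\le\min(1,2n2^{-\ell})$. Let $\Gamma$ list the first $J$ grid bits. It is a stopped sequence of fair bits, so $H(\Gamma)=\mathbb EJ\cdot\log2\le C\log(2n)$. By (1), we may condition on $\Gamma$.

For the upper bound, split the level-$J$ cell into position $0$ and the siblings of the cells containing $0$, one at each level $\ell<J$. Each piece lies on one side of the cut. The information across the cut is therefore at most

$$H(f_0)+\sum_{\ell<J}H(f_\ell)-H(f_J)=\sum_{\ell<J}j_\ell,\qquad j_\ell=2H(f_\ell)-H(f_{\ell+1}).$$

Here $j_\ell=D_{\rm KL}(f_{\ell+1}\|f_\ell\otimes f_\ell)\le m_\ell$, by (2) and convexity. Averaging over $\Gamma$ gives at most $\sum_\ell\min(1,2n2^{-\ell})m_\ell$. Now apply (3).

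For the lower bound, we may assume $n\ge4$. Choose $\ell$ with $n/2<2^{\ell+2}\le n$. With probability $1/4$, position $0$ lies in the second quarter of its level-$(\ell+2)$ cell, an event determined by $\Gamma$. The first quarter then lies in $[-n+1,0]$ and the last two lie in $[1,n]$. The first is matched to the third with probability $p_0p_1$, and to the fourth with probability $p_0p_2$. Conditioning on which of these occurs, if either, shows that the information across the cut is at least $p_0q\,m_\ell-\log3$. Apply (3) again. ∎

**Lemma A.3.** *If $\varepsilon<1$, then $I_n\to\infty$.*

*Proof.* We show by induction on $j$ that the first $j$ grid bits can be recovered from either block, with error probability tending to zero. Fano's inequality then gives $\liminf I_n\ge j\log2$ for every $j$.

Suppose the level-$j$ cells are located. Partners are positively correlated, so $g_j\ne f_j\otimes f_j$. Choose a function $F$ with mean $1$ under $g_j$ and mean $0$ under $f_j\otimes f_j$. Pairs of adjacent cells alternate between siblings and non-siblings. Siblings are matched with probability $p_0$, and non-siblings with probability at most $p_0q$. These probabilities are also the means of $F$.

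Given the grid, the averages of $F$ over the two alternating classes concentrate around their means. To see this, group the terms by cells of a large fixed level $k$, discarding the fraction $O(2^{j-k})$ that straddle two such cells. Given their matching, these cells have law $f_k$, and each is independent of all but at most one other. Apply Chebyshev's inequality, let $n\to\infty$, and then let $k\to\infty$. The class with the larger average identifies the siblings, and hence the next bit. ∎

**Proof of Theorem 1.** Let $S_n=H(X_{1:n})$, so that $I_n=2S_n-S_{2n}$. Since $H_n$ is nonincreasing,

$$H_n-H_\infty\le\frac{S_n}n-H_\infty=\sum_{k\ge0}\frac{I_{2^kn}}{2^{k+1}n}.$$

Lemma A.2 now gives the upper bound. Also,

$$I_n=\sum_{k<n}(H_k-H_{k+n})\le\sum_{k<n}(H_k-H_\infty).\tag{4}$$

Apply (4) at $Nn$, and use the upper bound on the terms with $k<n$:

$$I_{Nn}\le CAn^{1-\gamma_0}+C\log^2(2n)+Nn\,(H_n-H_\infty).$$

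For a large enough constant $N$, Lemma A.2 gives the lower bound.

Finally, let $A=0$ and $\varepsilon<1$. The upper bound gives $\gamma\ge1$. If $\gamma>1$, then (4) would make $I_n$ bounded, contradicting Lemma A.3. ∎

## B Propagation of weak dependence

Let $r_\ell=g_\ell/(f_\ell\otimes f_\ell)$ and $\tau=\max|r_0-1|=(V-1)(1-\varepsilon)^2$.

**Proposition B.1.** *For every $\bar b>b$ there is $\sigma_0>0$, depending only on $p$ and $\bar b$, such that*

$$\tau^2\max(1,\bar b^{\,\ell})\le\sigma_0\quad\Longrightarrow\quad m_\ell\le4\tau^2\,\bar b^{\,\ell}.$$

We assume $\tau\le1/2$, so that all $r_\ell$ are positive. Constants in this appendix do not depend on the level.

### B.1 The likelihood recursion

Fix a level, drop its index, and mark the next level by a prime. Expectations are over independent blocks with law $f$, and a subscript on $\mathbb E$ names the blocks being averaged. Put $\delta=r-1$, which has mean zero in each argument, and $\chi^2=\mathbb E\delta^2$. Then $m_\ell\le\chi^2$.

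Write blocks of the next level as $x=(x_1,x_2)$ and $y=(y_1,y_2)$. Abbreviate $r_{ij}=r(x_i,y_j)$, $r_x=r(x_1,x_2)$ and $r_y=r(y_1,y_2)$, and likewise for other kernels. By (2), $f'$ has density

$$w_x=q+p_0r_x=1+p_0\delta_x>\tfrac12$$

with respect to $f\otimes f$. The rules give

$$r'(x,y)=\frac{p_0r_xr_y+p_1r_{11}r_{22}+p_2r_{12}r_{21}}{w_xw_y}.\tag{5}$$

Subtracting one yields $\delta'=(\Lambda+Q)/(w_xw_y)$, where

$$\Lambda=p_1(\delta_{11}+\delta_{22})+p_2(\delta_{12}+\delta_{21}),\qquad Q=p_1\delta_{11}\delta_{22}+p_2\delta_{12}\delta_{21}+p_0q\,\delta_x\delta_y .$$

We have $\mathbb E\Lambda^2=b\chi^2$. However, bounding each denominator below by $q$ would give the growth factor $b/q^2\ge1$, which never contracts. We must therefore track where $r$ is small.

### B.2 Small likelihood ratios recover

Define the *deficit* $D=(1/r-1)_+$, and put

$$G_1=(1+D_{11})(1+D_{22})-1,\qquad G_2=(1+D_{12})(1+D_{21})-1.$$

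**Lemma B.2.** *Pointwise,*

$$D'\le q\max\{D_x,D_y,G_1,G_2\},\tag{6}$$

$$1+D'\le p_0^{-1}(1+D_x)(1+D_y).\tag{7}$$

*Proof.* Define $t\in(0,1]$ by letting $1/t-1$ be the maximum in (6). Each of $r_x$, $r_y$, $r_{11}r_{22}$ and $r_{12}r_{21}$ is at least $t$. Expanding shows that

$$(p_0r_xr_y+qt)(q+p_0t)-t\,w_xw_y=p_0q\,(r_x-t)(r_y-t)\ge0.$$

By (5), $r'\ge t/(q+p_0t)$, which gives (6). For (7), keep only the first term in the numerator of (5), and use $w_x/r_x=p_0+q/r_x\le1+D_x$. ∎

Fix an integer $K\ge2$ with $q^K\le1/300$. For a block $z$, define

$$U(z)=\mathbb E_{\tilde z}\,D(z,\tilde z)^K,\qquad M=\mathbb EU.$$

**Lemma B.3.** *If $M$ and $\chi$ are small enough in terms of $p$, then for every $x_1$,*

$$\mathbb E_{x_2}U'(x_1,x_2)\le\tfrac18U(x_1)+C(M+\chi^2),\tag{8}$$

*and the same holds with the two halves exchanged. Moreover,*

$$M'\le\tfrac12M+C\chi^2.\tag{9}$$

*Proof.* By definition, $U'(x)=\mathbb E_{y_1,y_2}[w_yD'^K]$ and $M'=\mathbb E[w_xw_yD'^K]$.

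First consider the event $w_y>2$. There $w_y\le2(w_y-1)^2$, so $\mathbb E[w_y\mathbf 1_{w_y>2}]\le2\chi^2$. Also $D_y=0$ on this event. By (7), it contributes at most $C\chi^2(1+D_x^K)$ to $U'(x)$. Using (6) on the complement,

$$U'(x)\le2q^K\big(D_x^K+M+\mathbb E_{y_1,y_2}[G_1^K+G_2^K]\big)+C\chi^2(1+D_x^K).$$

We have $G_1^K\le2D_{11}^K(1+D_{22})^K+CD_{22}^K$. For fixed $x_1$, the deficits $D_{11}$ and $D_{22}$ are independent, and $\mathbb E(1+D_{22})^K\le(1+M^{1/K})^K\le2$. Hence $G_1^K$ has conditional mean at most $4U(x_1)+CM$, and the same holds for $G_2^K$. Therefore

$$\mathbb E_{x_2}U'\le(18q^K+C\chi^2)\,U(x_1)+C(M+\chi^2),$$

which gives (8).

For (9), note that $w_x\le1$ whenever $D_x>0$. The event $w_y>2$ thus contributes at most $C\chi^2(1+M)$ to $M'$. By symmetry, so does the event $w_x>2$. By (6), the remaining contribution is at most $4q^K(2M+2\,\mathbb EG_1^K)$.

Expand $G_1^K$. Apart from $D_{11}^K+D_{22}^K$, every monomial has the form $D_{11}^iD_{22}^j$ with $1\le i,j\le K$. If $D\le1$, then $r\ge1/2$ and $D\le2|\delta|$. Hence $\mathbb ED^i\le2\chi+M$ for these $i$, and independence gives

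$$\mathbb EG_1^K\le2M+C(\chi^2+M^2).$$

Altogether $M'\le(24q^K+CM)M+C\chi^2$, which gives (9). ∎

### B.3 A weighted second moment

Fix $\eta\in(0,1)$ with $(1+4\eta)^2b\le\bar b$, and set $\kappa=2\eta^{1-K}$. Constants may now depend on $\eta$.

Let $d(z)$ be the deficit between the two halves of a block $z$, with $d=0$ at level $0$. Thus $d'(x)=D_x$. At every level,

$$1+D(z,\tilde z)\le p_0^{-1}(1+d(z))(1+d(\tilde z)).\tag{10}$$

Above level $0$ this is (7). At level $0$ it holds because $1+D\le2<1/p_0$. Define

$$u=1+\kappa\big(U+\tfrac18d^K\big),\qquad \Phi=\mathbb E\big[\delta(z,\tilde z)^2u(z)u(\tilde z)\big]\ge\chi^2,\qquad a(x)=\frac{u'(x)}{w_x}.$$

With these definitions,

$$\Phi'=\mathbb E\big[(\Lambda+Q)^2a(x)a(y)\big].\tag{11}$$

**Lemma B.4.** *If $M$ and $\chi$ are small enough in terms of $p$ and $\eta$, then*

$$a(x)\le C\,u(x_1)u(x_2),\tag{12}$$

*and any two functions $\varphi_1,\varphi_2$ with mean zero under $f$ satisfy*

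$$\mathbb E\big[(\varphi_1(x_1)+\varphi_2(x_2))^2a(x)\big]\le(1+3\eta)\big(\mathbb E[\varphi_1^2u]+\mathbb E[\varphi_2^2u]\big).\tag{13}$$

*Proof.* We have $\mathbb E[w_y(1+D_y)^K]\le2^K(1+M)$, so (7) gives $U'(x)\le C(1+D_x)^K$. Hence $a(x)\le C(1+D_x)^K$, and (10) gives (12).

Next, $1/w_x\le1+D_x\le1+\eta+\eta^{1-K}D_x^K$. Since also $1/w_x<2$,

$$a(x)\le1+\eta+\eta^{1-K}D_x^K+2\kappa\big(U'(x)+\tfrac18D_x^K\big).$$

Average over $x_2$ and use (8). By the choice of $\kappa$,

$$\mathbb E_{x_2}a\le1+\eta+\kappa U(x_1)+C(M+\chi^2)\le(1+2\eta)\,u(x_1).$$

This inequality and its mirror image bound the two square terms in (13).

For the cross term, the zero means give $\mathbb E[\varphi_1\varphi_2a]=\mathbb E[\varphi_1\varphi_2(a-1)]$. By Cauchy–Schwarz, the square of this quantity is at most

$$\mathbb E[\varphi_1^2u]\ \mathbb E[\varphi_2^2u]\ \mathbb E\frac{(a-1)^2}{u(x_1)u(x_2)}.$$

By (12), the last factor is at most $C\,\mathbb E|a-1|$. By (8),

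$$\mathbb E|a-1|\le\mathbb E|1/w_x-1|+2\,\mathbb E[u'(x)-1]\le2\chi+C(M+\chi^2).$$

For small $M$ and $\chi$, the last factor is therefore at most $\eta^2$. This proves (13). ∎

**Proof of Proposition B.1.** For fixed $y$, the function $\Lambda$ is a sum of mean-zero functions of $x_1$ and $x_2$. Apply (13) in $x$, and then apply it in $y$ to each resulting term:

$$\mathbb E[\Lambda^2a(x)a(y)]\le(1+3\eta)^2(2p_1^2+2p_2^2)\,\Phi=(1+3\eta)^2\,b\,\Phi .$$

Each term of $Q$ is a product of two kernels on disjoint pairs of blocks. By (12), $\mathbb E[Q^2a(x)a(y)]\le C\Phi^2$. The triangle inequality in (11) gives

$$\sqrt{\Phi'}\le(1+3\eta)\sqrt{b\Phi}+C\Phi .$$

Together with (9), this provides $\sigma>0$ and $C_1\ge1$ such that

$$M,\Phi\le\sigma\quad\Longrightarrow\quad\Phi'\le\bar b\,\Phi\ \text{ and }\ M'\le\tfrac12M+C_1\Phi .$$

At level $0$ we have $D\le2\tau$. For small $\tau$, it follows that $M_0\le4\tau^2\le\sigma$, $u\le2$ and $\Phi_0\le4\tau^2$. Choose $\sigma_0$ small enough for this and for $4\sigma_0\le\sigma/(2C_1)$. Induction gives $M_k\le\sigma$ and $\Phi_k\le4\tau^2\bar b^{\,k}$ for all $k\le\ell$. Finally, $m_\ell\le\Phi_\ell$. ∎

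## C Detecting distant partners

**Proposition C.1.** *If $b>1$, there is $C=C_{p,V}$ such that $m_\ell\ge m_*+1$ whenever $(1-\varepsilon)^4b^\ell\ge C$. If $b=1$ and $\varepsilon<1$, the sequence $m_\ell$ is unbounded.*

We test the *linked* law $g_\ell$ against the *null* law $f_\ell\otimes f_\ell$. Under the null law, the two strings are taken from independent constituents. If a possibly randomized event has probabilities $\pi_1$ and $\pi_0$ under these laws, data processing gives

$$m_\ell\ge\pi_1\log(1/\pi_0)-\log2.\tag{14}$$

**Reduction to signs.** Map token $0$ to $+1$, token $1$ to $-1$, and each other token to a fresh fair sign. Given the matching of the tokens, the signs fall into independent classes, each a pair of partners or a singleton. Partners have correlation $\vartheta=2(1-\varepsilon)^2/V$, and flipping a whole class preserves the law.

Let $x$ and $y$ be the sign vectors on two disjoint sets of positions. For any matrix $B$, which may depend on the matching, we have conditionally on the matching

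$$\mathbb E[x^\top By]=\vartheta\sum_{i,j\text{ partners}}B_{ij},\qquad\operatorname{Var}(x^\top By)\le4\|B\|_{\rm F}^2.\tag{15}$$

To obtain the variance bound, group the terms by the set of classes they involve. Distinct groups are uncorrelated, by independence or by flipping a class. Each group has at most four terms.

**Overlaps.** The probability that position $i$ of the first component is the partner of position $j$ of the second is the $(i,j)$ entry of

$$\Pi_\ell=\begin{pmatrix}p_1&p_2\\p_2&p_1\end{pmatrix}^{\otimes\ell}.$$

Each row and column has sum $q^\ell$ and sum of squares $(b/2)^\ell$.

Let $W_\ell$ be the sum of $\Pi_\ell(i,j)$ over the actual partner pairs linking the components. Then $W_0=1$. Under rule $t\in\{1,2\}$, $W_{\ell+1}$ is $p_t$ times the sum of two independent copies of $W_\ell$, and under the serial rule it is zero. Thus $\mathbb EW_\ell=b^\ell$. Since $2(p_1^3+p_2^3)\le qb$, we also have $\mathbb EW_{\ell+1}^2\le qb\,(\mathbb EW_\ell^2+b^{2\ell})$. For $b\ge1$, induction yields

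$$\mathbb EW_\ell^2\le b^{2\ell}/p_0.\tag{16}$$

### C.1 The case $b>1$

Let $Y=x^\top\Pi_\ell\,y$. By (15), $\mathbb EY^2\le4b^\ell$ under the null law, and $\mathbb E(Y-\vartheta W_\ell)^2\le4b^\ell$ under the linked law. By (16) and the Paley–Zygmund inequality, $\mathbb P\{W_\ell\ge b^\ell/2\}\ge p_0/4$. The event $Y\ge\vartheta b^\ell/4$ therefore has

$$\pi_0\le\frac{64}{\vartheta^2b^\ell},\qquad\pi_1\ge\frac{p_0}4-\frac{64}{\vartheta^2b^\ell}.$$

Now (14) proves the first claim.

### C.2 The case $b=1$

Work at level $\ell+k$, with $k$ fixed and $\ell\to\infty$. Split each string into $2^k$ cells of level $\ell$. An *edge* $e$ is a pair of such cells, one from each string. Let $Y_e$ be the statistic of Section C.1 on this pair. Let $W_e$ be its overlap, which is zero unless the two cells are matched.

**Removing exposed tokens.** Call a token *exposed* if its partner lies outside its cell. This has probability $q^\ell$. Let $\tilde Y_e$ be $Y_e$ with all terms involving an exposed token deleted. The deleted entries of $\Pi_\ell$ have expected sum of squares at most $2q^\ell$. By (15), under either law,

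$$\mathbb E\big(Y_e-\tilde Y_e-\vartheta W_e\big)^2\le8q^\ell.\tag{17}$$

Given the matching, $\mathbb E\tilde Y_e^2\le4$. The unexposed signs of different cells are then independent, and those of any one cell can be flipped without changing the law.

**A quadratic test.** For distinct edges, let $\nu(e,e')$ be the probability under the linked law that both are matched. It vanishes if they share a cell.

A pair with $\nu>0$ is uniquely specified by the following data: the level $\ell+d$ of its last common constituent, with $1\le d\le k$; the location $v$ of that constituent; its rule $t\in\{1,2\}$; and the locations $\bar e,\bar e'$ of the edges within its two children. In these terms,

$$\nu(e,e')=\Pi_{k-d}(v)\,p_t\,\Pi_{d-1}(\bar e)\,\Pi_{d-1}(\bar e').\tag{18}$$

Since $b=1$, each $\Pi_j$ has unit Frobenius norm and $p_1^2+p_2^2=1/2$. Summing over unordered pairs gives $\sum\nu^2=k/2$.

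Our statistic is $Z=\sum_{\{e,e'\}}\nu(e,e')Y_eY_{e'}$. By (16) and (17), under either law,

$$Z-(Z_0+\vartheta Z_1+\vartheta^2Z_2)\to0\quad\text{in probability as }\ell\to\infty,$$

where

$$Z_0=\sum_{\{e,e'\}}\nu\,\tilde Y_e\tilde Y_{e'},\qquad Z_1=\sum_e\tilde Y_e\sum_{e'\ne e}\nu\,W_{e'},\qquad Z_2=\sum_{\{e,e'\}}\nu\,W_eW_{e'}.$$

Under the null law, $Z_1=Z_2=0$. We bound the three terms uniformly in $\ell$.

*The term $Z_0$.* Products on different sets of four cells are orthogonal, by flipping a cell. At most two products use the same four cells, and each has second moment at most $16$. Hence $\mathbb EZ_0^2\le32\sum\nu^2=16k$ under either law.

*The term $Z_1$.* Fix $e$ and $d$. By (18), the corresponding part of $\sum_{e'}\nu W_{e'}$ equals $\Pi_k(e)$ times the overlap of one prescribed pair of level-$(\ell+d-1)$ cells. These are the siblings of the cells containing $e$. They are matched with probability at most $q^{k-d+1}$. By (16), this part has $L^2$ norm at most $\Pi_k(e)\,q^{(k-d+1)/2}p_0^{-1/2}$, and the sum over $d$ is at most $C\,\Pi_k(e)$. Given the matching, the $\tilde Y_e$ are orthogonal. Therefore $\mathbb EZ_1^2\le C\sum_e\Pi_k(e)^2=C$.

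*The term $Z_2$.* Under the linked law, $\mathbb EZ_2=\sum\nu^2=k/2$. The part belonging to a given $d$ is $\sum_v\Pi_{k-d}(v)\,\xi_v$, summed over the level-$(\ell+d)$ constituents that link the two strings. Here $\xi_v$ is zero if $v$ uses the serial rule. Otherwise it is $p_t$ times the product of the overlaps of its two children. Given the derivation above these constituents, $\mathbb E\xi_v^2\le p_0^{-2}$. This part therefore has second moment at most $p_0^{-2}\,\mathbb EW_{k-d}^2\le p_0^{-3}$. Hence $\mathbb EZ_2^2\le k^2p_0^{-3}$, and Paley–Zygmund gives $\mathbb P\{Z_2\ge k/4\}\ge p_0^3/16$.

By Chebyshev's inequality, the event $Z\ge\vartheta^2k/8$ satisfies

$$\limsup_{\ell\to\infty}\pi_0\le\frac C{\vartheta^4k},\qquad\liminf_{\ell\to\infty}\pi_1\ge\frac{p_0^3}{16}-\frac C{\vartheta^4k}.$$

Since $k$ is arbitrary, (14) shows that $m_\ell$ is unbounded. ∎

## D The phase diagram and the labelled grammar

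**Proof of Theorem 2.** By (3), $A>0$ as soon as some $m_\ell$ exceeds $m_*$. Part 1 follows from Proposition C.1.

For part 2, apply Proposition B.1 with $b<\bar b<1$. For $\varepsilon$ close enough to one, $m_\ell\to0$ and so $A=0$. Continuity and monotonicity show that the zero set of $A$ is an interval $[\varepsilon_c,1]$ with $\varepsilon_c<1$. Without noise, $m_0=\log V$. If this exceeds $m_*$, then $A(0)>0$ and $\varepsilon_c>0$.

For part 3, take the first $\ell$ with $(1-\varepsilon)^4b^\ell\ge C$. Proposition C.1 and (3) give

$$A\ge(2q)^{-\ell}\ge c\,(1-\varepsilon)^{4\log(2q)/\log b}.$$

Next fix $\bar b>b$ and, for $\varepsilon$ near one, take the last $\ell$ with $\tau^2\bar b^{\,\ell}\le\sigma_0$. Proposition B.1 and (3) give

$$A\le(4\sigma_0+m_*)(2q)^{-\ell}\le C\,(1-\varepsilon)^{4\log(2q)/\log\bar b}.$$

Since $\bar b$ can be arbitrarily close to $b$, the claim follows. ∎

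**Proof of Theorem 3.** Cells of level $\ell$ now contain $5\cdot2^\ell$ tokens, and the grid includes a uniform offset modulo $5$.

*Correlations.* Given the grid, every token is uniform. Two distinct tokens are independent unless both are label tokens. Two label tokens whose smallest common cell has level $j$ inherit a common label with probability $\lambda^{2j}=2^{-\beta j}$, and are otherwise independent. Hence

$$C(n)=(1-\varepsilon)^2\rho(n)\Big(\frac{\mathrm{Id}}V-\frac{\mathbf 1\mathbf 1^\top}{V^2}\Big),\qquad\rho(n)=\mathbb E\big[2^{-\beta j}\,\mathbf 1\{0\text{ and }n\text{ are label positions}\}\big].$$

This does not depend on $p$. Since $5\cdot2^j>n$, we have $\rho(n)\le(5/n)^\beta$.

The differences of $\{0,1,2\}$ cover all residues modulo $5$, so both positions carry labels with probability at least $1/5$. Choose $\ell$ with $2n\le2^\ell<4n$. Then $\mathbb P\{j>\ell\}\le n/(5\cdot2^\ell)\le1/10$, and so $\rho(n)\ge(4n)^{-\beta}/10$.

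*Entropies.* Given $a$, the noisy version of $(z,a-z)$ is uniform on the pairs with sum $a$ with probability $(1-\varepsilon)^2$. Otherwise it is uniform on all pairs. Given the grid, a cell is therefore equivalent to three independent strings:

- its noisy labels;
- the first tokens of its pairs, which are independent and uniform;
- the sums of its pairs, which follow the unlabelled grammar at noise rate $1-(1-\varepsilon)^2$.

The labels in the two halves of a cell are independent given the label of the cell. They thus add at most $\log V$ to each $j_\ell$ in Lemma A.2, and $O(\log(2n))$ to its upper bound. The level-$0$ cell at the cut adds $O(1)$. The lower bound of Lemma A.2 and Lemma A.3 carry over by data processing to the sums, since conditioning on the offset changes $I_n$ by at most $\log5$. The proof of Theorem 1 then applies unchanged. ∎
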